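# Polylogarithmic Sketches for the Shift Metric: Keyed Features Meet Fourier Absorption

Claude

*Autonomous unpublished manuscript*

## Abstract

The shift distance of two strings of length $n$ is the least Hamming distance between one string and a cyclic shift of the other. How briefly each string can be summarized, so that this distance can be approximated from the two summaries alone, has been a listed open problem since 2011. To our knowledge, the smallest $(1\pm\varepsilon)$-approximate sketches so far grow like $\sqrt n$.

We show that $O(\varepsilon^{-2}\log^3 n)$ bits suffice, and that they yield the distances under all $n$ shifts at once. The construction uses two representations. A keyed feature map makes a few substitutions visible at constant scale. The Fourier moduli of its output absorb every shift, and they decide which coefficients are stored.

For a single distance threshold the size drops to $O(\varepsilon^{-2}\log^2 n)$. We prove that $\log^2 n$ is optimal when all shifts must be classified, and that any constant-factor approximation of the shift distance needs $\Omega(\log n)$ bits. The upper bounds hold for every finite abelian group, including translations of images, and for $\ell_p$ distances with $p\le 2$.

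## 1 Introduction

Short randomized summaries can compare two long strings accurately when the strings are aligned. For Hamming distance, $\widetilde O(\varepsilon^{-2})$ bits give a $(1\pm\varepsilon)$-approximation [10, 15]. These summaries are tied to positions, so an unknown cyclic shift defeats them. The shift metric is the simplest model of this difficulty, and its sketching complexity appears in the list of open problems in sublinear algorithms [1].

Earlier approaches are of three kinds.

- *Approximate sketches* cover all relative shifts at a square-root cost. Crouch and McGregor [7] obtained size $\widetilde O(\varepsilon^{-2}\sqrt n)$. Golan, Kociumaka, Kopelowitz, Porat and Uznański [9] improved this to $\widetilde O(\min\{\varepsilon^{-2}\sqrt k,\ \varepsilon^{-1.5}\sqrt n\})$ for distances up to $k$.
- *Exact sketches* [2, 9] have size as small as $\widetilde O(k)$, which helps only when there are few mismatches.
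- *Embeddings* into Hamming space give very short sketches with approximation $O(\log^2 n)$ [1], and they must lose an unbounded factor [13].

This leaves the question: "*Can a sketch of polylogarithmic size approximate the shift distance within a constant factor, or even within $1+\varepsilon$?*"

**The insight.** Kaul et al. [12] detect adversarial images by pairing a representation that reacts to a perturbation with a keyed, quantized representation that absorbs it. Our sketch has a similar design. Our problem has two kinds of perturbation: substitutions must be measured and shifts must be absorbed. We therefore select data using a quantity that shifts cannot change, and then measure the disagreement of the selected data. The two encoders never have to agree on an alignment.

**Contributions.**

(i) We give an $O(\varepsilon^{-2}\log^3 n)$-bit sketch that approximates the Hamming distance under every shift within $1\pm\varepsilon$ (Theorem 2). This answers the question affirmatively, with the optimal dependence on $\varepsilon$.

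(ii) We show that classifying all shifts against a threshold, at constant accuracy, takes $\Theta(\log^2 n)$ bits (Theorems 1 and 3).

(iii) We show that constant size is impossible for every constant approximation factor, even if interaction is allowed (Theorem 4).

## 2 Related Work

**Sketches under misalignment.** The closest results are [7, 9]. Andoni, Goldberger, McGregor and Porat [2] showed that linear homomorphic fingerprints must grow with the number of divisors of $n$. Our sketch, like that of [9], is nonlinear. Locality-preserving hashing [5] recovers a shift in sublinear time when the strings otherwise agree.

**Random features and coordinated sampling.** Our ingredients are known separately. Features whose correlation decays exponentially with distance come from sparse parities [15] and stable projections [10, 11, 16]. Sampling coordinates by squared magnitude with shared thresholds is due to Daliri et al. [8], following [4], and so is the variance computation behind Lemma 3. The fact that a translation changes only Fourier phases underlies classical image registration [14].

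**Lower bounds.** Khot and Naor [13] proved non-embeddability of quotient metrics from the absence of low-order invariant Fourier characters. Andoni and Krauthgamer [3] used shifts and noise to prove communication bounds for edit distance. Theorem 4 follows the same spectral principle.

*The new step is to apply coordinated sampling to the Fourier transform of a nonlinear feature evaluated along a whole orbit. One sample then serves every shift, with a variance that does not depend on $n$.*

## 3 Preliminaries

Let $G$ be a finite abelian group of order $n\ge2$, acting on a finite set $X$ by $x\mapsto\sigma^jx$. Write $\widehat G$ for its $n$ characters. For strings, $G=\mathbb Z_n$ and $(\sigma^jx)(t)=x(t+j)$. For images, $G$ is a product of two cyclic groups.

**Assumption 1 (Invariant distance with features).** The function $D:X\times X\to\{0\}\cup[1,\Delta]$, where $\Delta\ge2$, satisfies $D(\sigma^ux,\sigma^uy)=D(x,y)$ for all $u\in G$. For each $\lambda>0$ there is a random map $\varphi$ from $X$ to the complex unit circle, called a *$\lambda$-feature*, such that
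$$\mathbb E\,\varphi(x)\overline{\varphi(y)}=e^{-\lambda D(x,y)}\qquad\text{for all }x,y\in X.$$

Lemma 1 verifies this for Hamming distance over any alphabet, with $\Delta=n$.

**Definition 1 (Profile and shift distance).** The *profile* of $(x,y)$ is the family $D_j=D(x,\sigma^jy)$, $j\in G$. The *shift distance* is $\mathrm{sh}(x,y)=\min_jD_j$.

**Example.** For $x=1100$ and $y=0111$, the Hamming profile is $(3,1,1,3)$ and $\mathrm{sh}(x,y)=1$.

**Definition 2 (Sketching scheme).** A scheme of size $s$ has a shared random key, an encoder and a decoder. The encoder maps the key and one input to $s$ bits. The decoder receives the key and the two encodings. Probabilities are over the key, and guarantees must hold for every fixed pair of inputs.

**Problem statement.** For $0<\varepsilon\le1$ we consider two tasks.

- *Classification at threshold $k>0$.* Output a set $J$ with $\{j:D_j\le k\}\subseteq J\subseteq\{j:D_j\le(1+\varepsilon)k\}$.
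- *Estimation.* Output numbers $\widehat D_j$ with $|\widehat D_j-D_j|\le\varepsilon D_j$ for all $j\in G$.

The first task distinguishes $\mathrm{sh}\le k$ from $\mathrm{sh}>(1+\varepsilon)k$. The second approximates $\mathrm{sh}$ and finds a nearly optimal shift.

## 4 A Multiscale Two-Space Sketch

Fix a scale $\lambda>0$ and a precision $\alpha\in(0,1)$. For one *repetition*, the key supplies a $\lambda$-feature $\varphi$. Independently of it, the key supplies i.i.d. uniform variables $U(\chi)\in(0,1)$ for $\chi\in\widehat G$.

**The sensitive space.** The encoder evaluates the feature along the orbit of its input:
$$f_x(u)=\varphi(\sigma^ux),\qquad u\in G.$$
Inputs at distance about $1/\lambda$ now differ, on average, by a constant amount in each coordinate.

**The absorbing space.** The encoder takes the Fourier transform
$$a_x(\chi)=\frac1n\sum_{u\in G}f_x(u)\overline{\chi(u)}.$$
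By Parseval's identity, $\|a_x\|_2=1$. It rounds each modulus down to a multiple of $\alpha/(2\sqrt n)$, and each argument in $[0,2\pi)$ down to a multiple of $\alpha/2$. Call the result $b_x$. It then stores the pairs $(\chi,b_x(\chi))$ for $\chi$ in
$$S_x=\{\chi:\ U(\chi)\le|b_x(\chi)|^2\}.$$
The expected size of $S_x$ is at most one.

**Comparison.** For any $j\in G$, the decoder can compute
$$Z_j=\operatorname{Re}\sum_{\chi\in S_x\cap S_y}\frac{b_x(\chi)\,\overline{b_y(\chi)}\;\overline{\chi(j)}}{\min\{|b_x(\chi)|^2,\ |b_y(\chi)|^2\}}.\tag{1}$$

**Algorithm.** Given a failure probability $\delta\in(0,1)$, put $M=\lceil24/\alpha^2\rceil$. Let $B$ be the least odd integer with $B\ge2\log_2((n+2)/\delta)$.

1. The encoder performs $MB$ independent repetitions. If they select more than $2MB$ pairs in total, it outputs only a failure flag.
2. The decoder splits the repetitions into $B$ groups of size $M$. For each $j$, it averages $Z_j$ within each group and lets $K_j$ be the median of these averages.
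3. Classification uses the single scale $\lambda=1/k$. Estimation uses the scales $\lambda=2^{-r}$ for $0\le r\le\lceil\log_2\Delta\rceil$.

## 5 Foundations and Guarantees

We move from one repetition to one scale, then to all scales, and finally to lower bounds. Proofs of the upper bounds are in Appendix A, and proofs of the lower bounds are in Appendix B.

### 5.1 Sensitivity and Absorption

**Lemma 1 (Features).** Let $X=\{0,\dots,Q-1\}^G$ and $D(x,y)=\sum_t|x(t)-y(t)|^p$, where $0\le p\le2$ and $p=0$ means Hamming distance. Then Assumption 1 holds with $\Delta=nQ^p$. One repetition can be encoded in $O(n\log n)$ arithmetic operations.

**Lemma 2 (Absorption and transfer).** For every key, $a_{\sigma^jx}(\chi)=\chi(j)a_x(\chi)$, and hence $S_{\sigma^jx}=S_x$. Moreover,
$$\mathbb E\sum_{\chi}a_x(\chi)\,\overline{a_y(\chi)}\;\overline{\chi(j)}=e^{-\lambda D_j}.$$

**Remarks.** A fixed set of positions must have size at least $\sqrt n$ to meet all of its own translates. The set $S_x$ does not move at all, which removes the square-root cost. The feature map is also needed. Sampling the Fourier transform of a binary string directly would guarantee only an additive error proportional to $n$.

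### 5.2 Error Control at One Scale

**Lemma 3 (One repetition).** For all $x,y$ and $j$,
$$|\mathbb EZ_j-e^{-\lambda D_j}|\le2\alpha,\qquad\operatorname{Var}Z_j\le3.$$

**Proposition 1 (Uniform accuracy).** The sketch at one scale has $O(\alpha^{-2}\log(n/\delta)\log(n/\alpha))$ bits. With probability at least $1-\delta$, neither encoder fails and $|K_j-e^{-\lambda D_j}|\le3\alpha$ for every $j\in G$.

**Remarks.** No aperiodicity assumption is made. A nearly periodic input may have a very uneven spectrum, and the selection probabilities adapt to it.

### 5.3 Sketching Theorems

**Theorem 1 (Classification).** Under Assumption 1, classification at any threshold can be solved with probability at least $1-\delta$ by a scheme of size
$$O\big(\varepsilon^{-2}\log(n/\delta)\log(n/\varepsilon)\big).$$

**Theorem 2 (Estimation).** Under Assumption 1, put $L=\lceil\log_2\Delta\rceil+1$. Estimation can be solved with probability at least $1-\delta$ by a scheme of size
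$$O\big(\varepsilon^{-2}L\log(nL/\delta)\log(n/\varepsilon)\big).$$

For Hamming distance over any alphabet, with $\varepsilon\ge1/n$ and $\delta=1/n$, these sizes are $O(\varepsilon^{-2}\log^2n)$ and $O(\varepsilon^{-2}\log^3n)$ bits. Encoding takes $\widetilde O(\varepsilon^{-2}n)$ arithmetic operations, and decoding takes $\widetilde O(\varepsilon^{-2})$ per shift.

**Corollary 1 (Abelian quotients).** Let $G$ act by isometries on a finite metric space $(X,d)$ whose nonzero distances lie in $[1,\Delta]$. Suppose that $(X,d)$ embeds in $\ell_1$ with distortion $c$. Then $\min_jd(x,\sigma^jy)$ can be estimated up to a factor in $[1-\varepsilon,(1+\varepsilon)c]$, with the size and probability of Theorem 2 and with $c\Delta$ in place of $\Delta$.

### 5.4 Lower Bounds

The following statements concern binary strings, Hamming distance and $G=\mathbb Z_n$, for all sufficiently large $n$. The required success probability is $2/3$.

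**Theorem 3 (Optimality of classification).** Classification with $k=n/4$ and $\varepsilon=1/4$ requires sketches of $\Omega(\log^2n)$ bits.

**Theorem 4 (Constant gap).** Fix $c\ge4$. Distinguishing $\mathrm{sh}(x,y)<n/c$ from $\mathrm{sh}(x,y)>n/4$ requires $\Omega(c^{-2}\log n)$ bits of public-coin communication. The same bound therefore holds for sketches.

**Proposition 2 (Dependence on accuracy).** For $4/\sqrt n\le\varepsilon\le1/4$, estimating $\mathrm{sh}$ within $1\pm\varepsilon$ requires sketches of $\Omega(\varepsilon^{-2})$ bits.

**Remarks.** Theorem 3 matches Theorem 1 up to a constant factor. Proposition 2 is a routine consequence of the Gap-Hamming bound [6]. It shows that Theorem 2 is optimal up to logarithmic factors in this range of $\varepsilon$.

## 6 Conclusion

An unknown shift costs only a polylogarithmic factor in sketching Hamming distance. The reason is that the choice of what to store can be made invariant under shifts, while the stored values remain sensitive to substitutions. The same argument applies to any finite abelian symmetry of an $\ell_1$ metric.

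## 7 Limitations and Scope

If only the minimum over shifts is wanted, at one threshold and with a constant gap, our bounds leave the size between $\log n$ and $\log^2n$. We do not know whether the third logarithm in Theorem 2 is necessary. As in earlier work, the inputs must be chosen independently of the key. The encoder holds its whole input, so the result gives no small-space streaming algorithm. Commutativity is used to diagonalize all shifts simultaneously.

## Appendix A. Proofs for the Upper Bounds

**Proof roadmap.** Lemmas 1 and 2 express $e^{-\lambda D_j}$ as an expected inner product in which $j$ appears only through phases. Lemma 3 shows that sampling estimates this inner product whatever the phases are. Repetition makes the estimate uniform in $j$, and a suitable scale converts it to a distance.

**Proof of Lemma 1.** Choose i.i.d. real variables $g(t)$, $t\in G$, such that $\mathbb Ee^{ig(t)z}=e^{-\lambda|z|^p}$ for every nonzero integer $z$.

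- For $0<p\le2$, use the symmetric $p$-stable law with this characteristic function.
- For $p=0$, let $g(t)=0$ with probability $e^{-\lambda}$, and let it be uniform on $[0,2\pi)$ otherwise.

Put $\varphi(x)=\exp\big(i\sum_tg(t)x(t)\big)$. By independence,
$$\mathbb E\,\varphi(x)\overline{\varphi(y)}=\prod_t\mathbb E\,e^{ig(t)(x(t)-y(t))}=e^{-\lambda D(x,y)}.$$
Invariance of $D$ and the bounds on its values are immediate. The exponents $\sum_tg(t)x(t+u)$, $u\in G$, form one cross-correlation. So $f_x$ and $a_x$ are computed with a constant number of fast Fourier transforms. ∎

**Proof of Lemma 2.** We have $f_{\sigma^jx}(u)=f_x(u+j)$, which gives $a_{\sigma^jx}(\chi)=\chi(j)a_x(\chi)$. The rounded modulus depends only on the modulus, so $S_{\sigma^jx}=S_x$. By Parseval's identity,
$$\sum_\chi a_x(\chi)\,\overline{a_y(\chi)}\;\overline{\chi(j)}=\frac1n\sum_u\varphi(\sigma^ux)\,\overline{\varphi(\sigma^{u+j}y)}.$$
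By Assumption 1, each summand on the right has expectation $e^{-\lambda D(\sigma^ux,\sigma^{u+j}y)}=e^{-\lambda D_j}$. ∎

**Proof of Lemma 3.** Rounding the moduli changes $a_x$ by at most $\alpha/2$ in $\ell_2$ and does not increase its norm. Rounding the arguments then changes each coordinate by at most $\alpha/2$ times its modulus. Hence
$$\|b_x\|_2\le1,\qquad\|a_x-b_x\|_2\le\alpha,\tag{2}$$
and the same holds for $y$.

Condition on $\varphi$, and put
$$c_\chi=b_x(\chi)\,\overline{b_y(\chi)}\;\overline{\chi(j)},\qquad q_\chi=\min\{|b_x(\chi)|^2,|b_y(\chi)|^2\}\le1.$$
If $q_\chi=0$, then $c_\chi=0$ and $\chi\notin S_x\cap S_y$. Both encoders use the same $U(\chi)$, so $\chi\in S_x\cap S_y$ exactly when $U(\chi)\le q_\chi$. These events are independent and have probabilities $q_\chi$. Therefore (1) gives
$$\mathbb E[Z_j\mid\varphi]=\operatorname{Re}\sum_\chi c_\chi$$
and
$$\operatorname{Var}(Z_j\mid\varphi)\le\sum_{q_\chi>0}\frac{|c_\chi|^2}{q_\chi}\le\sum_\chi\max\{|b_x(\chi)|^2,|b_y(\chi)|^2\}\le2.$$
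The conditional mean lies in $[-1,1]$ by Cauchy–Schwarz. The law of total variance then gives $\operatorname{Var}Z_j\le3$.

Finally, by (2) and Cauchy–Schwarz,
$$\Big|\sum_\chi c_\chi-\sum_\chi a_x(\chi)\overline{a_y(\chi)}\,\overline{\chi(j)}\Big|\le\|b_x-a_x\|_2\|b_y\|_2+\|a_x\|_2\|b_y-a_y\|_2\le2\alpha.$$
Taking expectations and applying Lemma 2 bounds the bias. ∎

**Proof of Proposition 1.** *Size.* A stored pair consists of a character, a rounded modulus and a rounded argument. It takes $O(\log(n/\alpha))$ bits. At most $2MB$ pairs are stored. Writing the number of pairs in each repetition in unary takes $O(MB)$ further bits. This gives the stated size.

*Failure flag.* Condition on all the features. The number of pairs selected by one encoder is a sum of independent Bernoulli variables with mean at most $MB$. By the Chernoff bound, it exceeds $2MB$ with probability at most $e^{-MB/3}\le2^{-B/2}$.

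*Accuracy.* Consider the estimates computed without the cap on the number of pairs. They equal the decoder's estimates when neither encoder fails. Fix $j$. By Chebyshev's inequality,$$\Pr\big[|\text{group average}-\mathbb EZ_j|>\alpha\big]\le\frac{3}{M\alpha^2}\le\frac18.$$
If the median deviates by more than $\alpha$, then at least $B/2$ groups do. This has probability at most $2^B8^{-B/2}=2^{-B/2}$. Otherwise Lemma 3 gives $|K_j-e^{-\lambda D_j}|\le3\alpha$.

A union bound over the $n$ shifts and the two encoders bounds the failure probability by $(n+2)2^{-B/2}\le\delta$. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $\lambda=1/k$ and $\alpha=\varepsilon/50$. Output
$$J=\{j:K_j\ge e^{-1}-3\alpha\},$$
and suppose that the event of Proposition 1 holds. If $D_j\le k$, then $j\in J$. Conversely, if $j\in J$, then
$$e^{-D_j/k}\ge e^{-1}-6\alpha>e^{-1}-e^{-2}\varepsilon\ge e^{-(1+\varepsilon)}.$$
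The last step uses the mean value theorem and $\varepsilon\le1$. Thus $D_j\le(1+\varepsilon)k$. ∎

**Proof of Theorem 2.** Apply Proposition 1 at each scale $\lambda=2^{-r}$, $0\le r<L$, with $\alpha=\varepsilon/100$ and failure probability $\delta/L$. With probability at least $1-\delta$, the estimates satisfy
$$\big|K_j^{(r)}-\exp(-2^{-r}D_j)\big|\le0.03\,\varepsilon\qquad\text{for all }j,r.\tag{3}$$
Assume (3) and fix $j$.

If $D_j=0$, then $K_j^{(0)}\ge0.97$. If $D_j\ge1$, then $K_j^{(0)}<0.4$. So the decoder recognizes the case $D_j=0$ and outputs $0$.

Otherwise it takes the least $r$ with $K_j^{(r)}\ge0.3$ and outputs
$$\widehat D_j=-2^r\ln K_j^{(r)}.$$
Such an $r$ exists, because at the last scale $2^{-r}D_j\le1$ and $e^{-1}-0.03>0.3$.

Put $z=2^{-r}D_j$. If $r=0$, then $z\ge1$. If $r>0$, minimality of $r$ and (3) give $e^{-2z}<0.33$, so $z>1/2$. Both $K_j^{(r)}$ and $e^{-z}$ are at least $0.27$. Hence
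$$\big|\ln K_j^{(r)}+z\big|\le\frac{0.03\,\varepsilon}{0.27}\le\varepsilon z.$$
Multiplying by $2^r$ gives $|\widehat D_j-D_j|\le\varepsilon D_j$. ∎

**Proof of Corollary 1.** Since $X$ is finite, there is a map $F$ into a finite-dimensional space with
$$d(x,y)\le\|F(x)-F(y)\|_1\le c\,d(x,y).$$
Let $\Phi(x)$ be the concatenation of the vectors $F(\sigma^ux)/n$ over $u\in G$, and put $D(x,y)=\|\Phi(x)-\Phi(y)\|_1$. Then $D$ is invariant. Also $d\le D\le c\,d$, because $G$ acts by isometries.

If $g$ has i.i.d. Cauchy entries of scale $\lambda$, then $\varphi(x)=e^{i\langle g,\Phi(x)\rangle}$ is a $\lambda$-feature for $D$. Apply Theorem 2 and output $\min_j\widehat D_j$. ∎

## Appendix B. Proofs for the Lower Bounds

**Proof roadmap.** We encode a point of a torus of dimension $\Theta(\log n)$ as a binary string, so that shifting the string translates the point along a cyclic subgroup. Lemma 5 computes the distances between such strings. For Theorem 3 we show that the decoder's output reveals $\Omega(\log^2n)$ bits about the subgroup. For Theorem 4 we show that a noisy random element of the subgroup looks uniform to short protocols.

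### B.1 Wave Strings

Let $\mathbb T=\mathbb R/\mathbb Z$. For $\omega\in\mathbb Z_n^m$ and $\theta\in\mathbb T^m$, define
$$x_{\omega,\theta}(t)=\mathbf 1\Big[\sum_{l=1}^m\cos2\pi\big(\theta_l+t\omega_l/n\big)>0\Big],\qquad\rho(\theta)=\frac1m\sum_{l=1}^m\cos2\pi\theta_l.$$
Then $\sigma^jx_{\omega,\theta}=x_{\omega,\,\theta+j\omega/n}$.

Put $w=\lfloor(\ln n)/10\rfloor$. Call $\omega$ *free* if $\xi\cdot\omega\not\equiv0\pmod n$ for every nonzero $\xi\in\mathbb Z^m$ with $\|\xi\|_1\le w$.

**Lemma 4.** If $m\le\lceil16\ln n\rceil$, a uniformly random $\omega$ is free with probability $1-o(1)$.

*Proof.* For large $n$, the number of vectors $\xi$ with $\|\xi\|_1\le w$ is at most
$$\binom{2m+w}{w}\le(330e)^w\le n^{0.7}.$$
A fixed nonzero one satisfies $\xi\cdot\omega\equiv0$ with probability $\gcd(\xi_1,\dots,\xi_m,n)/n\le w/n$. A union bound finishes the proof. ∎

**Lemma 5.** Let $m=m(n)\to\infty$. Uniformly over free $\omega$ and over $\theta,\theta'\in\mathbb T^m$,
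$$\frac1nD(x_{\omega,\theta},x_{\omega,\theta'})=\frac1\pi\arccos\rho(\theta-\theta')+o(1).$$

*Proof.* By compactness, it suffices to prove the formula along any sequence of parameters for which $\rho(\theta-\theta')$ converges, say to $\rho_*$. For $v\in\mathbb T^m$, let
$$W(v)=\sqrt{2/m}\,\sum_{l=1}^m\big(\cos2\pi(\theta_l+v_l),\ \cos2\pi(\theta'_l+v_l)\big)\in\mathbb R^2.$$
Let $t$ be uniform on $\mathbb Z_n$, and let $V$ be uniform on $\mathbb T^m$.

A monomial of degree at most $w$ in the coordinates of $W$ is a trigonometric polynomial whose frequencies satisfy $\|\xi\|_1\le w$. Since $\omega$ is free, each nonconstant character of this kind has mean zero at $t\omega/n$, as it does at $V$. So $W(t\omega/n)$ and $W(V)$ have the same mixed moments up to degree $w$.

The vector $W(V)$ is a sum of $m$ independent centered vectors of norm $O(m^{-1/2})$. Its coordinates have variance $1$ and covariance $\rho(\theta-\theta')$. By the central limit theorem, it converges in law to a Gaussian pair with unit variances and correlation $\rho_*$. Its moments also converge, because Hoeffding's inequality gives uniform sub-Gaussian tails.

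Now $w\to\infty$, and Gaussian laws are determined by their moments. Hence $W(t\omega/n)$ converges to the same pair. The limit gives no mass to the coordinate axes, and its two signs differ with probability $(\arccos\rho_*)/\pi$. This proves the formula. ∎

### B.2 Proof of Theorem 3

Take $m=\lfloor\frac12\log_{10}n\rfloor$, and consider the inputs $x=y=x_{\omega,0}$. For free $\omega$, Lemma 5 gives
$$D_j/n=\tfrac1\pi\arccos\rho(j\omega/n)+o(1).\tag{4}$$

*A correct output is large.* Divide $\mathbb T^m$ into $10^m\le\sqrt n$ cubes of side $1/10$. Some cube contains $j\omega/n$ for at least $\sqrt n$ values of $j$. Subtract one of these values from each of them. This gives at least $\sqrt n$ shifts $j$ with $\rho(j\omega/n)\ge\cos(\pi/5)$. By (4), these shifts have $D_j\le(1/5+o(1))n\le k$. So every correct output $J$ has $|J|\ge\sqrt n$.

*A correct output constrains $\omega$.* Each $j$ in a correct output has $D_j\le5n/16$. Since $5/16<1/3$, (4) gives $\rho(j\omega/n)>1/2$ for all such $j$.

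Fix any set $J$ with $|J|\ge\sqrt n$, and define
$$\psi(v)=\frac1{|J|}\sum_{j\in J}\cos(2\pi jv/n),\qquad\Gamma=\{v\in\mathbb Z_n:\psi(v)\ge1/4\}.$$
Parseval's identity gives $\sum_v\psi(v)^2\le n/|J|\le\sqrt n$, so $|\Gamma|\le16\sqrt n$.

If $J$ is correct for a free $\omega$, then $\frac1m\sum_l\psi(\omega_l)>1/2$. Since $\psi\le1$, more than $m/3$ coordinates of $\omega$ lie in $\Gamma$. Consequently, for every fixed $J$ and uniform $\omega$,
$$\Pr[\omega\text{ is free and }J\text{ is correct}]\le2^m\big(16/\sqrt n\big)^{m/3}.\tag{5}$$

*Counting.* Take a scheme of size $s$. By Lemma 4 and averaging, there is a key for which at least half of all $\omega$ are free and decoded correctly. The two sketches are equal on these inputs, so the decoder has at most $2^s$ possible outputs. By (5),
$$2^s\cdot2^m\big(16/\sqrt n\big)^{m/3}\ge\tfrac12.$$
Thus $s\ge\frac m6\log_2n-O(m)=\Omega(\log^2n)$. ∎

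### B.3 Proof of Theorem 4

Take $m=\lceil16\ln n\rceil$, fix a free $\omega$, and put $\beta=1/(4c^2)$. The players hold $x=x_{\omega,\theta}$ and $y=x_{\omega,\theta'}$. We use two distributions on $(\theta,\theta')$.

*The far distribution $\mu_0$.* Here $\theta$ and $\theta'$ are independent and uniform. For each $j$, Hoeffding's inequality gives
$$\Pr\big[\rho(\theta-\theta'-j\omega/n)>1/2\big]\le e^{-m/8}\le n^{-2}.$$
By a union bound and Lemma 5, $\mathrm{sh}(x,y)\ge(1/3-o(1))n>n/4$ with probability at least $1-1/n$.

*The near distribution $\mu_1$.* Here $\theta$ is uniform and $\theta'=\theta+T\omega/n+N$. The shift $T$ is uniform on $\mathbb Z_n$. The coordinates of $N$ are centered Gaussians of variance $\beta/(2\pi^2)$. All these variables are independent.

We have $\mathbb E\cos2\pi N_l=e^{-\beta}\ge1-\beta$. By Hoeffding's inequality, $\rho(N)\ge1-2\beta$ with probability $1-o(1)$. On this event, shifting $y$ by $-T$ and using Lemma 5 gives
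$$\mathrm{sh}(x,y)/n\le\tfrac1\pi\arccos(1-2\beta)+o(1)\le\sqrt\beta+o(1)<1/c.$$

*Indistinguishability.* Under $\mu_1$, the difference $\theta'-\theta$ is independent of $\theta$ and has Fourier coefficients
$$\gamma(\xi)=\mathbf 1[\xi\cdot\omega\equiv0\ (\mathrm{mod}\ n)]\;e^{-\beta\|\xi\|_2^2},\qquad\xi\in\mathbb Z^m.$$
Integer vectors satisfy $\|\xi\|_2^2\ge\|\xi\|_1$. Since $\omega$ is free, $0\le\gamma(\xi)\le e^{-\beta w}$ for all $\xi\ne0$. For measurable $A,A'\subseteq\mathbb T^m$, Parseval's identity and Cauchy–Schwarz give
$$|\mu_1(A\times A')-\mu_0(A\times A')|\le\sum_{\xi\ne0}\gamma(\xi)\,|\widehat{\mathbf 1_A}(\xi)|\,|\widehat{\mathbf 1_{A'}}(\xi)|\le e^{-\beta w}.$$

Once the public coins of an $s$-bit protocol are fixed, the pairs that it declares near form a disjoint union of at most $2^s$ such rectangles. Its acceptance probabilities under $\mu_1$ and $\mu_0$ therefore differ by at most $2^se^{-\beta w}$. Correctness requires a difference of at least $1/3-o(1)$. Hence $s=\Omega(\beta w)=\Omega(c^{-2}\log n)$.

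A sketch of size $s$ gives a protocol with $s+1$ bits, so the bound applies to sketches. ∎

### B.4 Proof of Proposition 2

We use the theorem of Chakrabarti and Regev [6]. For $u,v\in\{0,1\}^\ell$, distinguishing $D(u,v)\le\ell/2-\sqrt\ell$ from $D(u,v)\ge\ell/2+\sqrt\ell$ with probability $2/3$ requires $\Omega(\ell)$ bits of public-coin communication.

Put $\ell=\lfloor\varepsilon^{-2}\rfloor$, so that $16\le\ell\le n/16$. Append the same pad $z\in\{0,1\}^{n-\ell}$ to $u$ and to $v$.

For $j\ne0$, at least $7n/8$ positions $t$ have both $t$ and $t+j$ in the pad. Each pair $\{t,t+j\}$ meets at most two of the others, so at least $7n/24$ of these pairs are disjoint. For uniform $z$, disjoint pairs mismatch independently with probability $1/2$. By Hoeffding's inequality and a union bound over $j$, some fixed $z$ produces more than $n/16$ mismatches under every nonzero shift. With this pad, $\mathrm{sh}(uz,vz)=D(u,v)$ for all $u,v$.

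Since $\varepsilon\le1/\sqrt\ell$ and $\ell\ge16$,
$$(1+\varepsilon)(\ell/2-\sqrt\ell)<\ell/2<(1-\varepsilon)(\ell/2+\sqrt\ell).$$
Comparing the estimate with $\ell/2$ therefore solves the Gap-Hamming instance. The sketch has size $\Omega(\ell)=\Omega(\varepsilon^{-2})$. ∎
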